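# An Algorithm with Optimal Generic Rate of Convergence for Problems with Functional Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper describes a method of feasible directions for minimizing $f(z)$ subject to $\max_{\omega\in\Omega}\phi(z,\omega)\le0$, where $\Omega$ is compact and neither function need be convex. Assume that the gradients in $z$ are locally Lipschitz, uniformly in $\omega$, and that the Mangasarian–Fromovitz qualification holds on the feasible set. Then, for almost every linear term added to the cost, each sequence that becomes feasible and has an accumulation point converges to a strict local minimizer. It attains accuracy $\epsilon$ after the data have been evaluated at $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ points $z$. No method has a better order on this class of problems. A continuum of constraints may be active, and only first derivatives and convex quadratic programs are used. A version on finite grids has the same properties for bounded sequences when $\phi$ is Lipschitz in $\omega$.

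## 1. Introduction.

We are concerned with the problems

$$P(v):\qquad \min\{f(z)+\langle v,z\rangle \mid \phi(z,\omega)\le0\ \ \forall\omega\in\Omega\},$$

where $z,v\in R^n$ and $\Omega$ is a compact metric space. Taking $\Omega$ to be a disjoint union of intervals and points gives the problem of Polak and Mayne [1], which arises in frequency response and earthquake resistant design. They proved that every accumulation point of their algorithm satisfies a first order optimality condition. They assumed continuously differentiable data, finitely many active and finitely many intervals of nearly active values of $\omega$, and linearly independent active gradients. Their theorem does not say whether the sequence converges, how fast it does so, or whether the limit is a minimizer.

Later methods of this family improved the discretization [2,3], dispensed with the finiteness assumptions, and attained linear rates under convexity assumptions [4,5]. Faster convergence has required more structure. Reduction methods, including the quadratically convergent one of Seidel and Küfer [7], need second derivatives and finitely many nondegenerate active points [6]. The Newton method of [8] avoids reduction, but needs Hessians and strong convexity. Recent first order methods for nonconvex problems have bounds polynomial in $1/\epsilon$ [9].

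The closest results for almost every $v$ concern semialgebraic problems. Davis and Drusvyatskiy [10] show that randomly initialized proximal methods converge only to local minimizers, and Davis and Jiang [11] obtain nearly linear local convergence from subgradients. Both use a smooth active manifold. Logarithmic bounds for randomly perturbed problems are studied in [12].

The algorithm below retains the first order conclusion of [1] for continuously differentiable data (Theorem 1, of a kind known from [4,5]). Our main result, Theorem 2, assumes locally Lipschitz gradients. For almost every $v$, a sequence that becomes feasible and has an accumulation point converges to a strict local minimizer $z^*$, and

$$|z_i-z^*|\le\big(C\,i^{-1/(8n+16)}\big)^i .$$

No reduction, strict complementarity, uniqueness of multipliers, active manifold or semialgebraicity is assumed. The constraint qualification itself holds after almost every affine perturbation of the constraint. Theorem 3 treats finite grids. Theorem 4 shows that no method can guarantee an error below $i^{-11i}$ after $i$ evaluations, even with second derivatives.

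An *evaluation* means computing $f$, $\phi$ and their gradients at one point $z$, for all $\omega$ in the index set in use. The number of evaluations per iteration is bounded along the sequences of Theorem 2. Thus the superlinear rate is not produced by a lengthening inner loop.

Several ingredients are borrowed. The search directions are those of Pironneau and Polak (see [5]). The Lipschitz parametrization of the optimality conditions by the proximal map goes back to Minty and, without convexity, to Poliquin and Rockafellar [13]. Drusvyatskiy and Lewis used it for generic nondegeneracy [14], and compared proximal with linearized steps in [15]. We also use Steffensen's difference quotients [16], directions of negative curvature [17], and a case of Dorronsoro's theorem on affine approximation [18].

The principal difficulty is that the proximal map of a nonconvex functional constraint cannot be computed. We show that five quadratic programs reproduce it with vanishing relative error, and yield a feasible point, provided the proximal parameter tends to zero. Dorronsoro's estimate tells us how fast the parameter may do so.

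## 2. Definitions and Assumptions.

When $v$ is fixed, we absorb the linear term into $f$. The norm is Euclidean, and $\nabla$ is the gradient in $z$. Let

$$\psi(z)\triangleq\max_{\omega\in\Omega}\phi(z,\omega),\qquad F\triangleq\{z\mid\psi(z)\le0\},$$

$$\psi(y;b)\triangleq\max_{\omega\in\Omega}\,[\phi(b,\omega)+\langle\nabla\phi(b,\omega),y-b\rangle].$$

A point $z$ is *critical* if $0\in\operatorname{conv}\{\nabla\phi(z,\omega)\mid\phi(z,\omega)=\psi(z)\}$. Equivalently, $z$ minimizes the convex function $\psi(\cdot\,;z)$. The following assumptions will be invoked as needed.

**A1.** $f$ is continuously differentiable, and $\phi$ and $\nabla\phi$ are continuous on $R^n\times\Omega$.

**A2.** No point with $\psi(z)=0$ is critical.

**A3.** $\nabla f$ and $\nabla\phi(\cdot,\omega)$ are Lipschitz on bounded sets, uniformly in $\omega$.

**A4.** $\phi(z,\cdot)$ is Lipschitz on $\Omega$, uniformly for $z$ in bounded sets.

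A2 is the Mangasarian–Fromovitz qualification. The hypotheses of [1] imply A1, A2 and A4, and also exclude critical points outside $F$. They do not imply A3.

For $y\in F$, let $N(y)$ be the convex cone generated by $0$ and the vectors $\nabla\phi(y,\omega)$ with $\phi(y,\omega)=0$. Define

$$G\triangleq\{(y,g)\mid y\in F,\ g\in\nabla f(y)+N(y)\},\qquad \Delta\triangleq\{z\mid(z,0)\in G\}.$$

The points of $\Delta$ are the Kuhn–Tucker points, and we call them *desirable*. Under A1 and A2 every local minimizer is desirable [19].

For $z^*\in\Delta$, $s>0$ and an $n$-dimensional subspace $T\subset R^{2n}$, put

$$\beta_T(s)\triangleq\frac1s\sup\{\operatorname{dist}(p-(z^*,0),T)\mid p\in G,\ |p-(z^*,0)|\le s\},\qquad\beta(s)\triangleq\inf_T\beta_T(s).$$

We call $z^*$ *regular* if:

**R1.** $\beta_T(s)\to0$ as $s\to0$, for some $T$ containing no vector $(u,0)$ with $u\ne0$.

**R2.** $\sum_{k\ge1}\beta(2^{-k})^{n+2}<\infty$.

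We shall prove that regularity is generic. The classical hypotheses are not generic in this sense. For example, let $f=z_3+\frac12z_4^2$ and $\phi=z_1\cos\omega+z_2\sin\omega-z_3$. Then every $\omega\in[0,2\pi]$ is active at the solution, for all small $v$.

Iteration $i$ uses a nonempty closed set $\Omega_i\subset\Omega$ and a margin $\delta_i\ge0$. We write $\psi_i(z)$ and $\psi_i(y;b)$ for the maxima over $\Omega_i$. The search direction solves one of the problems

$$\min_h\ \psi_i(z+h;z)-\psi_i(z)+\tfrac12|h|^2,\tag{1}$$

$$\min_h\ \max\{\langle\nabla f(z),h\rangle,\ \psi_i(z+h;z)\}+\tfrac12|h|^2.\tag{2}$$

Given $\lambda,\eta>0$, let $Q(x,b)$ be the solution of

$$\min_y\Big\{\langle\nabla f(b),y\rangle+\frac{|y-x|^2}{2\lambda}\ \Big|\ \psi_i(y;b)\le-\eta\Big\}.\tag{3}$$

Starting from $b_0=x$, set $b_{k+1}=Q(x,b_k)$, and define

$$R(x)\triangleq b_5,\qquad \hat g(x)\triangleq(x-R(x))/\lambda .$$

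## 3. The Conceptual Algorithm.

In this version $\Omega_i=\Omega$ and $\delta_i=0$. Let $\kappa\triangleq1/(4n+8)$, and let $e_1,\dots,e_n$ be the coordinate vectors.

**Algorithm I.**

*Data:* $z_1\in R^n$, $\varepsilon_1\in(0,1]$, $\lambda_1\in(0,1]$.

*Step 0:* Set $i=1$.

*Step 1:* If $\psi_i(z_i)>-\delta_i$ (phase I), solve (1) at $z_i$. Otherwise (phase II), solve (2). Let $h_i$ be the solution and $\theta_i\le0$ the value. Set

$$t_i=(|\theta_i|+\varepsilon_i)^{1/2},\qquad\lambda_i=\lambda_1i^{-\kappa}.$$

*Step 2:* If $|\theta_i|\ge\varepsilon_i$, seek the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge\varepsilon_i$ such that $w_i=z_i+\alpha h_i$ satisfies

$$\psi_i(w_i)\le\psi_i(z_i)+\alpha\theta_i/2\quad\text{(phase I)},$$

$$f(w_i)\le f(z_i)+\alpha\theta_i/2,\quad\psi_i(w_i)\le-2\delta_i\quad\text{(phase II)}.$$

If $|\theta_i|<\varepsilon_i$, or there is no such $\alpha$, set $w_i=z_i$. In phase I, set $z_{i+1}=w_i$ and go to Step 6.

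*Step 3:* With $\lambda=\lambda_i$ and $\eta=\lambda_i^3t_i^2$, form the matrix $\hat B$ with columns

$$[\hat g(z_i+t_ie_j)-\hat g(z_i)]/t_i,\qquad j=1,\dots,n.$$

*Step 4:* Compute $x^N=z_i-\hat B^{-1}\hat g(z_i)$ and a unit eigenvector $u$ for the least eigenvalue of $\hat B+\hat B^T$. The trial points are

$$y^N=R(x^N),\qquad y^C=R(x^N+t_iu).$$

If $\hat B$ is singular or a program (3) is infeasible, there are no trial points.

*Step 5:* Call a trial point $y$ admissible if

$$\psi_i(y)\le-2\delta_i,\qquad f(y)\le f(z_i)-|y-z_i|^3.$$

Let $z_{i+1}$ be a point of least cost among $w_i$ and the admissible trial points.

*Step 6:* Set $\varepsilon_{i+1}=\min\{\varepsilon_i,\lambda_it_i^2\}$, increase $i$ by one, and go to Step 1. #

The $\varepsilon_i$ are positive and nonincreasing. If $\{z_i\}$ has an accumulation point, then $t_i$ is bounded along a subsequence, so $\varepsilon_i\to0$.

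The propositions below are proved in the Appendix. So that they also serve in Section 4, we allow any $\Omega_i$ and $\delta_i$ with the following property, which is trivial for Algorithm I.

**(E)** $\delta_i\le\varepsilon_i^2$, and for all large $i$ we have $\psi-\psi_i\le\delta_i/4$ at every point within distance $1$ of the closure of the sequence of iterates.

**Proposition 1.** Let A1, A2 and (E) hold, and let $z_i\to\bar z$ along a subsequence.

(a) If these iterations are in phase I and $\bar z$ is not critical, then $\psi(z_i)-\psi(z_{i+1})$ is eventually bounded below by a positive constant along the subsequence.

(b) If they are in phase II and $\bar z\in F\setminus\Delta$, the same holds for $f(z_i)-f(z_{i+1})$. #

**Theorem 1.** Let A1 and A2 hold, and suppose that a sequence constructed by Algorithm I has an accumulation point. Then one of the following holds.

(i) All large iterations are in phase I, and every accumulation point is a critical point outside $F$.

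(ii) All large iterations are in phase II, with $z_i\in F$ and $f(z_{i+1})\le f(z_i)$. Moreover, $z_{i+1}-z_i\to0$ and every accumulation point is desirable.

*Proof.* Phase II, once entered, is never left. If it is never entered, $\psi(z_i)$ decreases to $\psi(\bar z)\ge0$, where $\bar z$ is any accumulation point. By Proposition 1(a), $\bar z$ is critical, and by A2, $\psi(\bar z)>0$.

Otherwise $f(z_i)$ eventually decreases to $f(\bar z)$, and Proposition 1(b) gives $\bar z\in\Delta$. Strong convexity of (2) gives $|\theta_i|\ge\frac12|h_i|^2$. Hence

$$f(z_i)-f(z_{i+1})\ge\min\{\tfrac14|z_{i+1}-z_i|^2,\ |z_{i+1}-z_i|^3\},$$

and the steps tend to zero. #

Under the hypotheses of [1], alternative (i) cannot occur. Our main result rests on two further propositions.

**Proposition 2.** Let A1–A3 hold. For almost every $v$, every desirable point of $P(v)$ is regular. Regular points are isolated in $\Delta$. #

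**Proposition 3.** Let A1–A3 and (E) hold. Suppose that alternative (ii) holds and that some accumulation point $z^*$ is regular. Then there are $c,C>0$ such that

$$f(y)\ge f(z^*)+c|y-z^*|^2\quad\text{for all }y\in F\text{ near }z^*,\tag{4}$$

and, for all large $i$,

$$|z_i-z^*|\le(Ci^{-\kappa/2})^i,\qquad0\le f(z_i)-f(z^*)\le(Ci^{-\kappa})^i.\tag{5}$$

The number of evaluations per iteration is bounded. #

**Theorem 2.** Let A1–A3 hold. There is a set of measure zero, depending only on $f$ and $\phi$, such that the following is true for every $v$ outside it and every choice of initial data.

If the sequence constructed by Algorithm I for $P(v)$ becomes feasible and has an accumulation point, then it converges to a strict local minimizer $z^*$ of $P(v)$, and (4) and (5) hold. It attains $|z_i-z^*|\le\epsilon$ within

$$O\!\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$

evaluations as $\epsilon\to0$.

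*Proof.* Alternative (ii) of Theorem 1 holds, so any accumulation point is desirable. Outside the exceptional set of Proposition 2 it is regular, and Proposition 3 applies. By (5), $\log(1/|z_i-z^*|)\ge(\kappa/4)\,i\log i$ for large $i$, which gives the count. #

The authors of [1] point out that their qualification is hard to check. On the feasible set it can be dispensed with generically. Related results for smooth and for definable programs are in [20,21].

**Corollary.** Let A1 and A3 hold. For almost every $(w,a)\in R^n\times R$, the constraint function $\phi(z,\omega)+\langle w,z\rangle+a$ satisfies A2. Theorem 2 therefore applies to it.

*Proof.* Consider variables $(z,s)\in R^{n+1}$, cost zero, and the constraint $\phi(z,\omega)-s\le0$. This problem satisfies A1–A3. Add to its cost the term $\langle w',z\rangle+a's$ with $a'>0$. The desirable points are then the pairs $(z,\psi(z))$ such that $z$ is critical for $\phi+\langle w'/a',\cdot\rangle$.

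By Proposition 2 and Fubini's theorem, $\phi+\langle w,\cdot\rangle$ has countably many critical points for almost every $w$. For such $w$, A2 fails for only countably many $a$. The set of pairs at which it fails is a projection of a closed set, hence measurable, and so has measure zero. #

## 4. The Implementable Algorithm.

We now replace $\Omega$ by finite sets, so that (1)–(3) become ordinary convex quadratic programs. The margin is a restriction of the right-hand side, as in [22]. No Lipschitz constant has to be known.

**Algorithm II.** Proceed as in Algorithm I, with $\delta_i=\varepsilon_i^2$ and with a finite set $\Omega_i\subset\Omega$ such that every point of $\Omega$ is within $\varepsilon_i^3$ of $\Omega_i$. #

**Theorem 3.** Let A1, A2 and A4 hold. The conclusion of Theorem 1 holds for every bounded sequence constructed by Algorithm II. In alternative (ii), all late iterates satisfy the constraint for every $\omega\in\Omega$.

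If A3 also holds and $v$ is outside the exceptional set of Theorem 2, then every bounded sequence in alternative (ii) has all the properties stated in that theorem.

*Proof.* We have $\varepsilon_i\to0$. By A4, $\psi-\psi_i=O(\varepsilon_i^3)$ on bounded sets, so (E) holds. We consider only large $i$.

In phase II, $\psi(z_i)\le-3\delta_i/4$, so $z_i\in F$. A phase I iteration which moves has $\alpha|\theta_i|\ge\varepsilon_i^2$, and hence

$$\psi(z_{i+1})\le\psi(z_i)-\varepsilon_i^2/2+\delta_i/4<\psi(z_i).$$

Suppose that some phase II iteration moves. Then $\psi(z_{i+1})\le-\delta_i\le-\delta_j$ for all $j>i$. By induction, all later iterations are in phase II.

If no phase II iteration moves, $\psi(z_i)$ is nonincreasing. If its limit is negative, all large iterations are in phase II. If its limit is nonnegative, then $\psi_i(z_i)\ge-\delta_i/4>-\delta_i$, and all large iterations are in phase I.

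Thus the phase is eventually constant. The proofs of Theorems 1 and 2 now apply without change. #

## 5. A Lower Bound.

Consider any method which knows $v$ and chooses points $x_1,x_2,\dots$ measurably from $v$, a random seed, and the values of $f,\nabla f,\nabla^2f$ at earlier points. Take $\phi\equiv-1$, so that there is no effective constraint.

**Theorem 4.** For every such method and every $n$, there is a $C^2$ function $f$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ with the following property. For almost every $v$ and almost every seed, no $x_i$ equals the solution $z^*$ of $P(v)$, and

$$|x_i-z^*|\ge i^{-11i}\quad\text{for all large }i.$$

Hence the order in Theorem 2 cannot be improved.

*Proof.* We take $n=1$. For larger $n$, add $\frac12\sum_{k\ge2}z_k^2$ and fix the other coordinates of $v$.

Let $l_j=(j!)^{-10}$ and $a_j=1/(100j^2)$. The cells of level $j\ge1$ are the intervals $[kl_j,(k+1)l_j)$, $k\in\mathbb Z$. They are nested. Let $I_j(x)$ be the cell of level $j$ containing $x$. Attach independent variables $s_I$, uniform on $[-1,1]$, to all cells, and put

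$$w(x)=x+\sum_{j\ge1}a_jl_j\,s_{I_j(x)}\sin^3(2\pi x/l_j),\qquad f(x)=\int_0^xw.$$

Each term is $C^1$, and $6\pi\sum a_j<\frac12$. Thus $w$ and its partial sums $w_j$ have derivatives in $[\frac12,\frac32]$. Each term has integral zero over each cell of its own level. Consequently $f,f',f''$ at $x$ depend only on the $s_I$ with $x\in I$.

Fix $v$, and let $J_j=I_j(z^*)$, where $w(z^*)=-v$. Since $w=w_{j-1}$ at the endpoints of the cells of level $j$, the cell $J_j$ is determined by the variables of lower level. Let $q_j$ be the first query in $J_j$, if there is one. Condition on the seed, on the lower levels, and then on all remaining variables except $s_{J_j}$. This determines $q_j$, while $s_{J_j}$ remains uniform.

If $q_j\in J_{j+1}$, then $|w_j(q_j)+v|\le\frac32l_{j+1}$. If also

$$\operatorname{dist}(q_j,\tfrac12l_j\mathbb Z)\ge l_j/(2j^2),\tag{6}$$

then the coefficient of $s_{J_j}$ in $w_j(q_j)$ has modulus at least $8a_jl_jj^{-6}$. The probability that both events occur is therefore $O(j^8l_{j+1}/l_j)=O(j^{-2})$. By the Borel–Cantelli lemma, almost surely they occur together for only finitely many $j$.

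The same lemma shows that almost every $x$ satisfies

$$\operatorname{dist}(x,\tfrac12l_j\mathbb Z)\ge l_j/j^2\quad\text{for all large }j.\tag{7}$$

Since $w$ is bi-Lipschitz, (7) holds at $x=z^*$ for almost every $v$. In that case $q_j\in J_{j+1}$ implies (6) for large $j$, because $l_{j+1}\le l_j/(2j^2)$.

By Fubini's theorem we can fix the $s_I$ so that, for almost every $v$ and seed, there is a $j_0$ with the following property: for $j\ge j_0$, (7) holds at $z^*$ and the first query in $J_j$ is not in $J_{j+1}$. Each query then enters at most one new cell $J_j$ with $j\ge j_0$, so $x_i\notin J_{j_0+i}$. By (7),

$$|x_i-z^*|\ge l_{j_0+i}/(j_0+i)^2=i^{-(10+o(1))i}.\qquad\#$$

## 6. Conclusion.

For problems with Lipschitz gradients and almost every linear cost term, the first order conclusion of [1] can be replaced by convergence to a strict local minimizer at a rate of optimal order. The structure of the active set plays no role.

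The result is asymptotic. We do not bound the index at which the fast rate sets in, and the upper and lower bounds differ by a factor depending on $n$. The count refers to points $z$, and the grids in $\omega$ grow as the error falls. Also, unlike the algorithm of [1], ours disregards the cost in phase I.

## Appendix

**Proof of Proposition 1.** Consider (1) in case (a) and (2) in case (b), both at $\bar z$ and with the full set $\Omega$. The value is negative.

In case (a) this is because $\bar z$ is not critical. In case (b), a zero value would give

$$0\in\operatorname{conv}\big(\{\nabla f(\bar z)\}\cup\{\nabla\phi(\bar z,\omega)\mid\phi(\bar z,\omega)=0\}\big).$$

By A2 the weight of $\nabla f(\bar z)$ would be positive, so $\bar z$ would be desirable.

By continuity, (E) and $\Omega_i\subset\Omega$, there is a $\gamma>0$ such that $\theta_i\le-\gamma$ far along the subsequence. The $h_i$ are bounded. By convexity, for $\alpha\in(0,1]$,

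$$\psi_i(z_i+\alpha h_i;z_i)-\psi_i(z_i)\le\alpha\theta_i\quad\text{in case (a)},$$

$$\max\{\langle\nabla f(z_i),\alpha h_i\rangle,\ \psi_i(z_i+\alpha h_i;z_i)\}\le\alpha\theta_i\quad\text{in case (b)}.$$

By A1 the linearization errors are $o(\alpha)$, uniformly in $i$ and $\omega$. Since $\varepsilon_i,\delta_i\to0$, a fixed step $\alpha_0$ eventually passes the test of Step 2. The decrease is then at least $\alpha_0\gamma/2-\delta_i/4$. #

**Local notation.** In Facts 1–5, A1–A3 hold and $z^*\in\Delta$. We translate so that $z^*=0$ and $f(0)=0$. By A2 and continuity, there are $d\in R^n$, $\sigma>0$ and $r\in(0,\frac12]$ such that

$$\psi(b+d;b)\le-\sigma\qquad(|b|\le r).\tag{8}$$

Let $L\ge1$ bound $|\nabla f|$ and the Lipschitz constants of A3 on the unit ball. Linearization errors there are at most $\frac L2|y-b|^2$. The letters $c,C$ denote positive constants, which may change from line to line but never depend on $\lambda$ or $i$.

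Let $(y,g)\in G$ with $|y|\le r$ and $|g|\le1$. Write $g=\nabla f(y)+\sum\nu_k\nabla\phi(y,\omega_k)$, with $\nu_k\ge0$ and $\phi(y,\omega_k)=0$. Taking the inner product with $d$ and using (8) gives

$$\sum\nu_k\le\bar\nu\triangleq|d|(1+L)/\sigma .$$

Expanding $f+\sum\nu_k\phi(\cdot,\omega_k)$ about $y$, and putting $\rho=L(1+\bar\nu)$, we obtain

$$f(y')+\bar\nu\max\{\psi(y'),0\}\ge f(y)+\langle g,y'-y\rangle-\tfrac\rho2|y'-y|^2\qquad(|y'|\le r).\tag{9}$$

**Fact 1.** Let $\lambda\le\min\{r,1/(2\rho)\}$ and $|x|<\lambda/6$. The problem

$$M_\lambda(x)\triangleq\min\Big\{f(y)+\frac{|y-x|^2}{2\lambda}\ \Big|\ y\in F,\ |y|\le r\Big\}$$

has a unique solution $P_\lambda(x)$. The map $P_\lambda$ is 2-Lipschitz, $P_\lambda(0)=0$, and $\nabla M_\lambda(x)=(x-P_\lambda(x))/\lambda$.

Moreover, $\Gamma_\lambda\triangleq(P_\lambda,\nabla M_\lambda)$ is a bijection from $\{|x|<\lambda/6\}$ onto

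$$G_\lambda\triangleq\{(y,g)\in G\mid|y|<r,\ |g|<1,\ |y+\lambda g|<\lambda/6\}.$$

Its inverse is $\pi(y,g)=y+\lambda g$, and $|\Gamma_\lambda(x)|\le4|x|/\lambda$.

*Proof.* Let $y$ be a minimizer. Compare it with $0$ and use (9) at $(0,0)$. This gives $(1-\lambda\rho)|y|^2\le2\langle x,y\rangle$, so $|y|\le4|x|<r$. Hence $g=(x-y)/\lambda$ has $|g|<1$, and the Kuhn–Tucker conditions give $(y,g)\in G_\lambda$.

For two points of $G_\lambda$, adding the two instances of (9) gives

$$\langle\pi(y,g)-\pi(y',g'),\,y-y'\rangle\ge\tfrac12|y-y'|^2.$$

This proves uniqueness, bijectivity and the Lipschitz bound. The gradient formula is Danskin's theorem [19]. The last bound follows from $|P_\lambda(x)|\le2|x|$. #

We shall often use the inequalities $f(P_\lambda(x))\le M_\lambda(x)\le|x|^2/(2\lambda)$, and $M_\lambda(x)\le f(x)$ for $x\in F$.

**Fact 2.** Let $\lambda$ be small, $|x|<\lambda/6$, $|b|\le\lambda$ and $0<\eta\le\lambda$. Suppose that $\psi-\psi_i\le\eta$ on the unit ball. Then $\hat y=Q(x,b)$ exists. With $y=P_\lambda(x)$ and $Z=\eta+|y-b|^2+|\hat y-b|^2$, we have

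$$|\hat y-y|\le C\sqrt\lambda\,(|b-y|+\sqrt\eta),$$

$$\psi_i(\hat y)\le-\eta+\tfrac L2|\hat y-b|^2,\qquad f(\hat y)\le M_\lambda(x)+CZ.$$

*Proof.* Put $s=(\eta+\frac L2|b|^2)/\sigma\le1$. Since $\psi_i(0;b)\le\frac L2|b|^2$, convexity and (8) show that $y'=s(b+d)$ is feasible for (3). Also $|y'|\le C\lambda$. Comparing $\hat y$ with $y'$ gives

$$|\hat y-x|\le|y'-x|+2\lambda L\le C\lambda .$$

Thus $|\hat y|\le r$, and $\hat p=(x-\hat y)/\lambda$ is bounded. The bound on $\psi_i(\hat y)$ follows from the constraint of (3).

The point $b+d$ is strictly feasible for (3). Hence $\hat p=\nabla f(b)+\sum\nu_k\nabla\phi(b,\omega_k)$, where $\nu_k\ge0$ and the linearizations of $\phi(\cdot,\omega_k)$ at $b$ equal $-\eta$ at $\hat y$. By (8),

$$(\sigma-\eta)\sum\nu_k\le\langle\nabla f(b)-\hat p,\ b+d-\hat y\rangle\le C.$$

The same linearizations are at most $\frac L2|y-b|^2$ at the feasible point $y$. Therefore $\langle\hat p-\nabla f(b),y-\hat y\rangle\le CZ$, and so

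$$f(y)-f(\hat y)\ge\langle\hat p,y-\hat y\rangle-CZ.\tag{10}$$

Next, $\psi(\hat y)\le\frac L2|\hat y-b|^2$ and $|\hat y-y|^2\le2Z$. Thus (9), with $g=(x-y)/\lambda$, gives

$$f(\hat y)-f(y)\ge\langle g,\hat y-y\rangle-CZ.$$

Add this to (10). Since $\hat p-g=(y-\hat y)/\lambda$,

$$|y-\hat y|^2\le C\lambda Z\le C\lambda\,(\eta+|y-b|^2+|y-\hat y|^2).$$

For small $\lambda$ this proves the first assertion.

Finally, convexity of the square gives $|y-x|^2/(2\lambda)\ge-\langle\hat p,y-\hat y\rangle$. Together with (10), this proves the bound on $f(\hat y)$. #

**Fact 3.** Fix $K>0$. Let $\lambda$ be small, $0<t\le\lambda^2$, $\eta=\lambda^3t^2$ and $|x|\le Kt$. Suppose that $\psi-\psi_i\le\eta$ on the unit ball. Then $R(x)$ exists and, with $C$ depending on $K$,

$$|\hat g(x)-\nabla M_\lambda(x)|\le C\lambda t,\qquad|R(x)|\le Ct,$$

$$\psi_i(R(x))\le-\eta/2,\qquad f(R(x))\le M_\lambda(x)+C\eta.$$

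*Proof.* Let $d_k=|b_k-P_\lambda(x)|$, so that $d_0\le3Kt$. By induction, $|b_k|\le Ct\le\lambda$, and Fact 2 gives

$$d_{k+1}\le C\sqrt\lambda\,(d_k+\lambda^{3/2}t).$$

Hence $d_4,d_5\le C\lambda^2t$, which proves the first two assertions. In the last program, $|b_5-b_4|^2\le C\lambda^4t^2=C\lambda\eta$ and $Z\le C\eta$. Fact 2 gives the other two. #

**Fact 4.** Let $\lambda$ be as in Fact 1, $0<\varrho<\lambda/6$, and $4\varrho/\lambda\le s\le8\varrho/\lambda$. Suppose that $\beta_T(s)\le\lambda/(32\sqrt n)$. Then $\pi|_T$ has an inverse $S$, and

$$|\Gamma_\lambda(x)-Sx|\le C\beta_T(s)\,\varrho/\lambda^2\qquad(|x|\le\varrho).$$

In particular, if $B$ is the second block of $S$, the same bound holds for $|\nabla M_\lambda(x)-Bx|$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $T$. For $|x|\le\varrho$ we have $|\Gamma_\lambda(x)|\le s$. Hence

$$|\Gamma_\lambda(x)-\Pi\Gamma_\lambda(x)|\le\beta_T(s)s,\qquad|x-\pi\Pi\Gamma_\lambda(x)|\le2\beta_T(s)s\le\varrho/(2\sqrt n).$$

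Define $A:R^n\to T$ by $Ae_j=\Pi\Gamma_\lambda(\varrho e_j)/\varrho$. Then $\|A\|\le4\sqrt n/\lambda$ and $\|\pi A-I\|\le\frac12$. Since $\dim T=n$, the map $S=A(\pi A)^{-1}$ is the inverse of $\pi|_T$, and $\|S\|\le8\sqrt n/\lambda$. Thus

$$|\Pi\Gamma_\lambda(x)-Sx|=|S(\pi\Pi\Gamma_\lambda(x)-x)|\le C\beta_T(s)s/\lambda,$$

and the result follows. #

**Fact 5.** Suppose that R1 holds.

(i) $|y|\le C|g|$ for all $(y,g)\in G$ near $(0,0)$. Hence $0$ is isolated in $\Delta$, and $|x|\le C|\nabla M_\lambda(x)|$ whenever $\lambda$ and $|x|/\lambda$ are small.

(ii) Either (4) holds, or there is a $\gamma>0$ such that, for every small $t>0$, some $y_t\in F$ satisfies $|y_t|\le2t$ and $f(y_t)\le-\gamma t^2$.

(iii) For $z\in F$ near $0$ and any $\Omega_i$, the value $\theta$ of (2) satisfies $|z|^2+f(z)\le C|\theta|$.

*Proof.* (i) On $T$ we have $|u|\le C|w|$ for all $(u,w)$. By R1, $|y|\le C|g|+o(|y|+|g|)$ on $G$, which gives the first assertion. For the last, use $x=P_\lambda(x)+\lambda\nabla M_\lambda(x)$.

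(ii) Put $a=1/(4+4L|d|)$. Fix a parameter $\mu$, small enough for Fact 1 and part (i), with $L\mu\le\min\{\frac14,a\sigma/2\}$. Fact 4, with $\lambda=\mu$ and the subspace $T$ of R1, gives

$$\nabla M_\mu(x)=B_0x+o(|x|).$$

The matrix $B_0$ is symmetric, being the derivative of a gradient. It is nonsingular, since $B_0x=0$ implies $Sx=(x,0)\in T$. By integration,

$$M_\mu(x)=\tfrac12\langle x,B_0x\rangle+o(|x|^2).$$

If $B_0$ is positive definite, (4) follows from $f\ge M_\mu$ on $F$. Otherwise take $y_t=P_\mu(tu)$, where $u$ is a unit eigenvector for a negative eigenvalue.

(iii) Let $y=P_\mu(z)$ and $D=f(z)-f(y)$. Then $D\ge|y-z|^2/(2\mu)$, and $D\to0$ as $z\to0$. By (i), $|z|^2\le CD$. Also $f(z)\le D+|z|^2/(2\mu)\le CD$. It remains to show that $|\theta|\ge cD$.

The linearization error between $z$ and $y$ is at most $L\mu D$. Hence

$$\langle\nabla f(z),y-z\rangle\le-\tfrac34D,\qquad\psi(y;z)\le a\sigma D/2.$$

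Put $h=(1-aD)(y-z)+aDd$. When $aD\le\frac13$, convexity and (8) give

$$\langle\nabla f(z),h\rangle\le-D/4,\qquad\psi(z+h;z)\le-a\sigma D/2,\qquad|h|^2\le CD.$$

Insert $\alpha h$ in (2), for a small fixed $\alpha$. Since $\psi(z;z)\le0$, we obtain $\theta\le-c\alpha D+C\alpha^2D$, and so $|\theta|\ge cD$ with a smaller $c$. #

The next fact is a consequence of Dorronsoro's theorem [18]. We include the short proof.

**Fact 6.** Let $\Gamma$ be a Lipschitz map from an open subset of $R^n$ to $R^{2n}$. For small $s$, define

$$m(x,s)\triangleq\frac1s\inf_A\max_{|h|\le s}|\Gamma(x+h)-\Gamma(x)-Ah|,$$

where $A$ ranges over linear maps. For almost every $x$, the sum of $m(x,2^{-k})^{n+2}$ over large $k$ is finite.

*Proof.* The assertion is local. After multiplying by a cutoff, we may assume that $\Gamma$ is $\Lambda$-Lipschitz on $R^n$ with compact support.

Let $A_s(x)$ be the convolution of $\Gamma'$ with the Gaussian density of covariance $s^2I$. Put

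$$E_s(x,h)=\Gamma(x+h)-\Gamma(x)-A_s(x)h.$$

The Fourier transform of $E_s(\cdot,h)$ is $\hat\Gamma(\xi)$ multiplied by

$$e^{\mathrm i\langle\xi,h\rangle}-1-\mathrm i\langle\xi,h\rangle e^{-s^2|\xi|^2/2}.$$

For $|h|\le s$, this factor has modulus at most $3\min\{s^2|\xi|^2,1\}$. Summing over $s=2^{-k}$, we have

$$\sum_s s^{-2}\min\{s^4|\xi|^4,1\}\le C|\xi|^2.$$

Plancherel's theorem therefore gives

$$\int\sum_s s^{-n-2}\int_{|h|\le s}|E_s(x,h)|^2\,dh\,dx\le C\|\Gamma'\|_{L^2}^2<\infty.\tag{11}$$

The function $E_s(x,\cdot)$ is $2\Lambda$-Lipschitz and vanishes at $0$. Let $\tilde ms$ be its maximum modulus on $\{|h|\le s\}$, so that $m(x,s)\le\tilde m\le2\Lambda$. Its modulus is at least $\tilde ms/2$ on a ball of radius $\tilde ms/(8\Lambda)$ contained in $\{|h|\le s\}$. Each summand in (11) is thus at least $c\,m(x,s)^{n+2}$. #

**Proof of Proposition 2.** Let $G$ belong to the unperturbed cost. Then $z$ is desirable for $P(v)$ exactly when $(z,-v)\in G$.

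If $(\bar y,\bar g)\in G$, then $\bar y$ is desirable for $P(-\bar g)$. Fact 1, applied to that problem with one fixed $\lambda$, gives a Lipschitz map $\Gamma=(Y,W)$ from an open ball of $R^n$ onto a relatively open neighborhood of $(\bar y,\bar g)$ in $G$. Its inverse is 2-Lipschitz. Countably many such neighborhoods cover $G$.

For each of these maps, let $X_0$ be the set where $\Gamma$ is not differentiable or the conclusion of Fact 6 fails. Let $X_1$ be the set where $W'$ exists and is singular. By Rademacher's theorem and Fact 6, $X_0$ has measure zero, and hence so does its Lipschitz image $W(X_0)$. By the area formula [23], $W(X_1)$ has measure zero. Exclude every $v$ such that $-v$ lies in one of these countably many images.

For any other $v$, a desirable point satisfies $(z^*,-v)=\Gamma(x)$ with $x\notin X_0\cup X_1$. For small $s$, every point of $G$ within $s$ of $\Gamma(x)$ has the form $\Gamma(x+h)$ with $|h|\le2s$.

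Thus R1 holds with $T$ the range of $\Gamma'(x)$, because $W'(x)$ is nonsingular. The range of any linear map on $R^n$ lies in an $n$-dimensional subspace, so $\beta(s)\le2m(x,2s)$. This gives R2. Isolation was proved in Fact 5(i). #

**Proof of Proposition 3.** We use the local notation and consider only large $i$. Constants may now depend on the sequence.

*(a) Convergence.* By Fact 5(i), every small annulus about $0$ is free of desirable points, and hence contains only finitely many iterates. Since the steps tend to zero and $0$ is an accumulation point, $z_i\to0$. Also $f(z_i)$ decreases to $0$.

*(b) A linear rate.* Put $V_i=f(z_i)+\varepsilon_i$. Fact 5(iii) gives

$$V_i\le Ct_i^2,\qquad|z_i|\le Ct_i.$$

Suppose that $|\theta_i|\ge\varepsilon_i$. The maximum in (2) equals $\theta_i-\frac12|h_i|^2$ at $h_i$, and $|h_i|\le L$. For $\alpha\le1/(2L)$, convexity and A3 therefore give

$$f(z_i+\alpha h_i)\le f(z_i)+\alpha\theta_i,\qquad\psi_i(z_i+\alpha h_i)\le\alpha\theta_i.$$

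Since $\delta_i\le\varepsilon_i^2$ and $\varepsilon_i\to0$, a fixed step passes the test of Step 2. The cost then falls by at least $ct_i^2$. This also bounds the number of evaluations in Step 2. Steps 3–5 use at most $5(n+3)+2$ more.

If instead $|\theta_i|<\varepsilon_i$, then $\varepsilon_{i+1}\le2\lambda_i\varepsilon_i\le\varepsilon_i/2$, so $\varepsilon_i-\varepsilon_{i+1}\ge t_i^2/4$.

In both cases $V_i-V_{i+1}\ge ct_i^2$. Hence, for some $\vartheta<1$,

$$V_{i+1}\le\vartheta V_i,\qquad cV_i\le t_i^2\le CV_i.\tag{12}$$

In particular, $t_i$ is eventually smaller than any fixed power of $\lambda_i$. So $\delta_i\le t_i^4\le\lambda_i^3t_i^2/4$, and Fact 3 is applicable.

*(c) Most iterations are good.* Choose $K\ge2$ with $|z_i|+t_i\le Kt_i$. Put $\varrho_i=Kt_i$, and let $s_i$ be the power of two in $[4\varrho_i/\lambda_i,\,8\varrho_i/\lambda_i)$.

By (12) and $\lambda_i/\lambda_{i+1}\to1$, we have $s_{i+k}\le C\vartheta_1^ks_i$ for some $\vartheta_1<1$. Each power of two therefore occurs a bounded number of times among the $s_i$. By R2,

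$$\sum_i\beta(s_i)^{n+2}<\infty.$$

Call $i$ *good* if $\beta(s_i)<\lambda_i^3$. The number of indices $i\le N$ which are not good is at most

$$C\lambda_N^{-3(n+2)}\le CN^{3/4}.\tag{13}$$

*(d) The trial points at a good iteration.* Drop the index $i$. Fact 4 gives a matrix $B$ such that

$$|\nabla M_\lambda(x)-Bx|\le C\lambda t\qquad(|x|\le\varrho).\tag{14}$$

By Fact 3, the same estimate holds for $\hat g$. Hence $\|\hat B-B\|\le C\lambda$.

For a unit vector $\zeta$, Fact 5(i) gives $t\le C|\nabla M_\lambda(t\zeta)|$, and so $|B\zeta|\ge c$ by (14). Thus $\hat B$ is invertible and $\|\hat B^{-1}\|\le C$. Since

$$\hat Bx^N=(\hat B-B)z+(Bz-\hat g(z)),$$

we obtain

$$|x^N|+|Bx^N|\le C\lambda t,\qquad M_\lambda(x^N)\le|x^N|^2/(2\lambda)\le C\lambda t^2.$$

Integrating (14) along the segment from $x^N$ to $x^N+tu$ gives

$$M_\lambda(x^N+tu)\le\tfrac12t^2\langle u,Bu\rangle+C\lambda t^2.$$

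By Fact 3, both trial points exist, lie within $Ct$ of $z$, and satisfy $\psi_i\le-\eta/2\le-2\delta_i$. Moreover,

$$f(y^N)\le C\lambda t^2,\qquad f(y^C)\le\tfrac12t^2\langle u,Bu\rangle+C\lambda t^2.\tag{15}$$

*(e) The limit is a minimizer.* Suppose that the second alternative of Fact 5(ii) holds, and take a large good index. Integrating (14) from $0$ to $y_t$ gives

$$\tfrac12\langle y_t,By_t\rangle\le M_\lambda(y_t)+C\lambda t^2\le-\gamma t^2+C\lambda t^2\le-\tfrac12\gamma t^2.$$

As $|y_t|\le2t$, the minimum of $\langle\zeta,B\zeta\rangle$ on the unit sphere is at most $-\gamma/4$. The vector $u$ minimizes $\langle\zeta,\hat B\zeta\rangle$ there, so $\langle u,Bu\rangle\le-\gamma/4+C\lambda$.

By (15), $f(y^C)\le-\gamma t^2/16$. Since $f(z)\ge0$ and $|y^C-z|^3\le Ct^3$, the point $y^C$ is admissible. Hence $f(z_{i+1})<0$, contrary to (a). This proves (4).

*(f) The rate.* At a good index, (12) and (15) give

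$$f(y^N)\le C_1\lambda_iV_i,\qquad|y^N-z_i|^3\le\lambda_iV_i.$$

Either $f(z_i)\le(C_1+1)\lambda_iV_i$, or $y^N$ is admissible. In both cases $f(z_{i+1})\le(C_1+1)\lambda_iV_i$. Also $\varepsilon_{i+1}\le\lambda_it_i^2\le C\lambda_iV_i$. Thus

$$V_{i+1}\le C\lambda_iV_i$$

at good indices, while $V_{i+1}\le V_i$ at the others. By (13),

$$\log V_N\le-\kappa\log N!+O(N)+O(N^{3/4}\log N)=-\kappa N\log N+O(N).$$

Since $f(z_N)\le V_N$ and $|z_N|^2\le CV_N$, this proves (5). #
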